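\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\X}{\mathcal X}
\newcommand{\CC}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\C}{\mathbf C}
\newcommand{\G}{\mathbf G}
\newcommand{\M}{\mathbf M}
\newcommand{\U}{\mathbf U}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\boldeta}{\boldsymbol\eta}
\newcommand{\heta}{\widehat{\boldsymbol\eta}}
\newcommand{\bmu}{\boldsymbol\mu}
\DeclareMathOperator{\conf}{conf}
\DeclareMathOperator{\reg}{regret}
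\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{A Counting Proof of Consistency for\\
Multi-class Non-Decomposable Performance Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the consistency theorem of Ramaswamy, Narasimhan and
Agarwal \cite{RNA} for BayesCG, a conditional gradient method that learns a
multi-class classifier for a concave function of the confusion matrix. The method
consults the same held-out sample in every iteration, and earlier analyses pay for
this reuse with a Vapnik--Chervonenkis bound over all plug-in classifiers. We observe
that the state of the method is a matrix of integer counts. The classifiers it can
reach therefore lie in a finite list, fixed before the held-out sample is drawn, and
Hoeffding's inequality and a telescoping sum prove the theorem. For $n$ classes, the
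leading factor in the sampling error drops from $n^3\sqrt{\log n}$ to $n$, and the
argument applies to any deterministic cost-sensitive learner. We also give a short
perturbation proof of the same authors' characterization of the optimal classifier.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Classifiers for retrieval and for imbalanced data are commonly judged by metrics such
as the macro F-measure and the G-mean. These are nonlinear functions of the confusion
matrix, so they are not averages of a loss over examples. Ramaswamy, Narasimhan and
Agarwal \cite{RNA} treated learning for such a metric as optimization over the
confusion matrices that the distribution permits. Their main result
\cite[Theorem~10]{RNA} is that a conditional gradient (CG) method, BayesCG, is
consistent for smooth concave metrics. They also showed that under a continuous
distribution the optimal classifier for a monotone metric is a cost-sensitive rule
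\cite[Theorem~2]{RNA}.

The difficulty in the consistency theorem is adaptivity. Each classifier is chosen
using a held-out sample, and its confusion matrix is then estimated on that same
sample. The proof in \cite{RNA} controls this estimate for every plug-in classifier at
once. It describes the decision regions as intersections of halfspaces, imports a
bound on the Vapnik--Chervonenkis (VC) dimension of such intersections \cite{BEHW},
and applies the VC uniform convergence theorem \cite{VC}. It then passes to an
idealized algorithm, to which the convergence theorem of Jaggi \cite{Jaggi} applies.

In this paper, we count the states of the algorithm instead. Its step sizes give the
$k$-th classifier a weight proportional to the integer $k$. The current empirical
confusion matrix is therefore a normalized integer matrix, with entries below $T^3$ in
a run of $T$ iterations, and this matrix determines the next classifier. So at most
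$T^{3n^2}$ classifiers can occur after the first step, whatever the held-out sample
may be, and a union bound covers them all. The shape of the decision regions plays no
role. We write out the remaining CG calculation in full, so that Hoeffding's
inequality is the only imported result.

For the characterization theorem, the main work in \cite{RNA} is to show that an
optimal limit of confusion matrices belongs to an actual classifier. This takes six
auxiliary statements there. We obtain it by perturbing the gain matrix and subtracting
two inequalities.

\subsection{Related Work}
\label{subsec:related}
The CG approach was developed further by Narasimhan et al.\ \cite{NRSA,NRTKNA}, and was
carried over to multi-label prediction by Schultheis et al.\ \cite{SKWBBD}. The
analyses of the plug-in CG method that we know all use uniform convergence over the
full class of plug-in rules. Kot{\l}owski, Wydmuch and Dembczy\'nski \cite{KWD},
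building on \cite{KWSBD}, obtain an expected regret bound with good dependence on the
number of classes by online-to-batch conversion. Theirs is a different algorithm, which
uses each example once, and the result does not cover BayesCG. For the optimal
classifier, the shortest earlier route we know first shows that the feasible confusion
matrices form a compact set \cite{WLYK,SKWBBD}. This is done in \cite{SKWBBD} by
Hilbert space methods, and results of this kind go back to Dvoretzky, Wald and
Wolfowitz \cite{DWW}.

Our tools are known. A union bound over the possible outputs of an adaptive procedure
is the description-length method of Dwork et al.\ \cite{DFHPRR} and Blum and Hardt
\cite{BH}. Counting whole transcripts would be useless here, since BayesCG makes at
least as many queries as it has examples. Closest in spirit is the work of Zrnic and
Hardt \cite{ZH}, who model an analyst as a dynamical system on a grid and use
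contraction to shorten the transcript. What we add is the observation that BayesCG, as
it stands, has few states; no rounding or contraction is needed. The union bound over
signs for $\ell_1$ deviations is as in \cite{WOSVW}, and the CG recursion is the usual
one \cite{FW,Jaggi}. Our perturbation argument is Minty's device from the theory of
monotone operators \cite{Minty}. It expresses the classical link between exposed points
and gradients of support functions \cite[Section~25]{Rock}.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:prelims} fixes the setting.
Section~\ref{sec:opt} treats the optimal classifier. Section~\ref{sec:cg} proves the
consistency theorem and does not depend on Section~\ref{sec:opt}. The Appendix contains
two supplementary propositions and details on constants and hypotheses.

\section{Preliminaries and Background}
\label{sec:prelims}
\textbf{Notations.} Let $n\ge2$ and $[n]=\{1,\dots,n\}$, and let $\Delta_n$ be the
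probability simplex in $\R^n$. The columns of a matrix $\G$ are written $\g_y$. The
norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and the inner product
$\langle\cdot,\cdot\rangle$ of matrices are taken entrywise. Logarithms are natural.

\medskip
\noindent\textbf{Problem Setup.} Let $(X,Y)$ have distribution $D$ on $\X\times[n]$,
and put $\eta_y(x)=\P(Y=y\mid X=x)$. The empirical distribution of a sample $S$ is
$D_S$. A classifier is a measurable map $\h:\X\to\Delta_n$. It is deterministic if its
values are vertices, which we then identify with labels. Its confusion matrix has
entries $\conf(\h,D)_{yz}=\E[\mathbf 1(Y=y)\,h_z(X)]$, so that
\[
\conf(\h,D)=\E\big[\boldeta(X)\h(X)^\top\big].
\]
The entries are nonnegative and sum to one, so two confusion matrices are at $\ell_1$
distance at most~$2$. Since $\conf$ is linear in $\h$, the set $\CC_D$ of all matrices
$\conf(\h,D)$ is convex.

\medskip
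\noindent\textbf{Performance Metrics.} A metric is a function
$\psi:[0,1]^{n\times n}\to\R_+$, and
\[
\reg^\psi_D[\h]=\sup_{\C\in\CC_D}\psi(\C)-\psi(\conf(\h,D)).
\]
A classifier with zero regret is $\psi$-optimal. We call $\psi$ $\beta$-smooth if
$\|\nabla\psi(\A)-\nabla\psi(\B)\|_\infty\le\beta\|\A-\B\|_1$ for all $\A,\B$.
Integrating the gradient along a segment then gives
\begin{equation}
\label{eq:smooth}
\psi(\B)\ge\psi(\A)+\langle\nabla\psi(\A),\B-\A\rangle-\tfrac\beta2\|\B-\A\|_1^2 .
\end{equation}

\medskip
\noindent\textbf{Plug-in Classifiers.} For a measurable $\bmu:\X\to\Delta_n$ and a gain
matrix $\G\in\R^{n\times n}$, let $\h^{\bmu}_\G$ predict at $x$ the largest label that
maximizes $\g_y^\top\bmu(x)$. Put $\err(\bmu)=\E_X\|\bmu(X)-\boldeta(X)\|_1$. Every
classifier $\h$ satisfies $\bmu^\top\G(\h-\h^{\bmu}_\G)\le0$ pointwise. For
$\C=\conf(\h,D)$ this yields the standard plug-in inequality
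\begin{equation}
\label{eq:plugin}
\big\langle\G,\,\C-\conf(\h^{\bmu}_\G,D)\big\rangle
\le\E\big[(\boldeta-\bmu)^\top\G(\h-\h^{\bmu}_\G)\big]
\le2\|\G\|_\infty\err(\bmu).
\end{equation}
In particular, $\conf(\h^{\boldeta}_\G,D)$ maximizes $\langle\G,\cdot\rangle$ over
$\CC_D$, and hence over the closure $\overline{\CC}_D$.

\medskip
\noindent\textbf{Hoeffding's Inequality} \cite{Hoeffding}. For $t>0$, the average of
$N$ i.i.d.\ random variables with values in $[-1,1]$ exceeds its mean by more than $t$
with probability at most $e^{-Nt^2/2}$.

\section{Characterization of the Optimal Classifier by Perturbing the Gain Matrix}
\label{sec:opt}
We begin with the two assumptions of \cite{RNA}. Neither is used in
Section~\ref{sec:cg}.

\medskip
\noindent\textbf{Assumption A.} The law of $\boldeta(X)$ has a density with respect to
the uniform measure on $\Delta_n$.

\medskip
\noindent\textbf{Assumption B.} At every point of $\overline{\CC}_D$, the metric $\psi$
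is differentiable, and $\nabla\psi$ has positive diagonal entries and nonpositive
off-diagonal entries.

\begin{thm}[\textbf{Form of the $\psi$-optimal Classifier} {\cite[Theorem~2]{RNA}}]
\label{thm:opt}
Under Assumptions A and B, a $\psi$-optimal classifier exists. For every such
classifier $\h^*$, the matrix $\G^*=\nabla\psi(\conf(\h^*,D))$ satisfies
\[
\emptyset\ne\argmax_{\h}\,\langle\G^*,\conf(\h,D)\rangle
\subseteq\argmax_{\h}\,\psi(\conf(\h,D)).
\]
In particular, $\h$ is $\psi$-optimal if $\h(x)$ is supported on
$\argmax_y\g_y^{*\top}\boldeta(x)$ for every $x$.
\end{thm}

Both existence and the inclusion come from the following lemma.

\begin{lem}[\textbf{A Gain Matrix Without Ties Has One Maximizer}]
\label{lem:minty}
If $y\mapsto\g_y^\top\boldeta(X)$ almost surely has a unique maximizer, then
$\conf(\h^{\boldeta}_\G,D)$ is the only maximizer of $\langle\G,\cdot\rangle$ over
$\overline{\CC}_D$.
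\end{lem}

\begin{proof}
Let $\C$ be a maximizer. Put $\A=\C-\conf(\h^{\boldeta}_\G,D)$ and
$\C_t=\conf(\h^{\boldeta}_{\G+t\A},D)$ for $t>0$. The optimality of $\C_t$ for $\G+t\A$
and of $\C$ for $\G$ give
\[
\langle\G+t\A,\C-\C_t\rangle\le0\le\langle\G,\C-\C_t\rangle,
\qquad\text{so}\qquad \langle\A,\C-\C_t\rangle\le0 .
\]
A strict maximum among $n$ numbers survives a small perturbation. Hence
$\h^{\boldeta}_{\G+t\A}(X)\to\h^{\boldeta}_\G(X)$ almost surely as $t\downarrow0$, and
$\C-\C_t\to\A$ by bounded convergence. Thus $\langle\A,\A\rangle\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $\C^*$ be any maximizer of $\psi$ on the compact convex set $\overline{\CC}_D$, and
let $\G^*=\nabla\psi(\C^*)$. Differentiating along segments from $\C^*$ shows that
$\C^*$ maximizes $\langle\G^*,\cdot\rangle$ on this set. For $y\ne z$ we have
$G^*_{yy}>0\ge G^*_{yz}$, so the linear form $(\g^*_y-\g^*_z)^\top\p$ is nonzero at a
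vertex of $\Delta_n$. Its zero set is therefore null, and by Assumption~A ties have
probability zero.

By Lemma~\ref{lem:minty}, every classifier that maximizes
$\langle\G^*,\conf(\cdot,D)\rangle$ has confusion matrix $\C^*$ and is thus
$\psi$-optimal. One such classifier is $\h^{\boldeta}_{\G^*}$, and any classifier
supported on the stated argmax equals it almost surely. Finally, the confusion matrix
of any $\psi$-optimal classifier may be taken as $\C^*$.
\end{proof}

\begin{rem}[\textbf{On Assumption B}]
\label{rem:B}
We have stated Assumption B as the proof in \cite{RNA} uses it. The wording there says
``strictly increasing'', which has to mean a positive partial derivative
(Appendix~\ref{app:readings}). It also mentions only $\CC_D$, although the proof takes
a gradient at a point of $\overline{\CC}_D$. Proposition~\ref{prop:closed} in the
Appendix shows that the two sets coincide, so Theorem~\ref{thm:opt} holds for that
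wording too. This extra step is unnecessary when $\psi$ is known to be regular on the
closure.
\end{rem}

\section{Consistency of the Conditional Gradient Method by Counting States}
\label{sec:cg}
We first recall BayesCG \cite[Algorithm~4]{RNA}. Its parameters are $\alpha\in(0,1)$ and
a positive integer $\kappa$. An i.i.d.\ sample of size $m$ is split into a held-out
part $S''$ of size $N=\lceil\alpha m\rceil$ and the independent remainder $S'$, from
which an estimate $\heta:\X\to\Delta_n$ is learned. Starting from an arbitrary
classifier $\h^0$, the algorithm computes, for $j=1,\dots,T$ with $T=\kappa m$,
\[
\widehat\G^j=\nabla\psi\big(\conf(\h^{j-1},D_{S''})\big),\qquad
\bu^j=\h^{\heta}_{\widehat\G^j},\qquad
\h^j=(1-\gamma_j)\h^{j-1}+\gamma_j\bu^j,
\]
where $\gamma_j=2/(j+1)$. It returns $\h^T$. With $w_j=j(j+1)/2$ we have
$w_j\gamma_j=j$ and $w_j(1-\gamma_j)=w_{j-1}$, and therefore
\begin{equation}
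\label{eq:weights}
w_j\h^j=\bu^1+2\bu^2+\dots+j\bu^j\qquad(j\ge1).
\end{equation}

\begin{thm}[\textbf{Consistency of BayesCG for Concave Smooth Metrics}]
\label{thm:main}
Let $\psi$ be $\beta$-smooth and concave over $\CC_D$. Let it be $L$-Lipschitz over
$\CC_{D_{S''}}$, in the sense that $\|\nabla\psi\|_\infty\le L$ there. For
$\delta\in(0,1]$, put
\[
\tau=\sqrt{\frac{2n^2\log(2T^3)+2\log(1/\delta)}{N}} .
\]
Then with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\reg^\psi_D[\h^T]\le2L\err(\heta)+2\beta\tau+\frac{24\beta}{T+1}.
\end{equation}
In particular, if $\err(\heta)\to0$ in probability as $m\to\infty$, then so does the
regret.
\end{thm}

The Lipschitz hypothesis is used in \cite{RNA} in this same sense, and it has to be
(Appendix~\ref{app:readings}). The bound stated in \cite[Theorem~10]{RNA} is
\begin{equation}
\label{eq:source}
\reg^\psi_D[\h^T]\le4L\err(\heta)
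+4\beta n^2c\sqrt{\frac{n^2\log(n)\log(\alpha m)+\log(n^2/\delta)}{\alpha m}}
+\frac{8\beta}{\kappa m+2},
\end{equation}
for a distribution-independent constant $c$. Here $\alpha m\ge1$ is understood, since
otherwise the radicand can be negative. Comparing terms (Appendix~\ref{app:constants})
shows that \eqref{eq:main} implies \eqref{eq:source} with
$c=2\sqrt{1+\log(\kappa/\alpha)}$, and with $c=2$ as soon as $m\ge\kappa/\alpha^2$.

The statistical content of the theorem lies in the next lemma.

\begin{lem}[\textbf{The Iterates Do Not Overfit the Held-out Sample}]
\label{lem:count}
Let $d(\h)=\|\conf(\h,D_{S''})-\conf(\h,D)\|_1$. With probability at least $1-\delta$,
we have $d(\h^{j-1})\le\tau+4/j$ for all $j\in[T]$.
\end{lem}

\begin{proof}
Condition on $S'$. For $1\le j<T$, \eqref{eq:weights} shows that
$Nw_j\conf(\h^j,D_{S''})$ has nonnegative integer entries. Their sum is $Nw_j<T^3$,
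because $N\le m\le T$. So $\bu^2,\dots,\bu^T$ all belong to
\[
\F=\Big\{\h^{\heta}_{\nabla\psi(\M/\|\M\|_1)}\;:\;
\M\in\{0,1,\dots,T^3-1\}^{n\times n},\ \M\ne0\Big\}.
\]
This family has at most $T^{3n^2}$ members and does not depend on $S''$.

For $\bu\in\F$ and $\A\in\{-1,1\}^{n\times n}$, the number
$\langle\A,\conf(\bu,D_{S''})\rangle$ is an average of $N$ i.i.d.\ signs with mean
$\langle\A,\conf(\bu,D)\rangle$. Its excess over the mean, maximized over $\A$, is
$d(\bu)$. Hoeffding's inequality and a union bound give
\[
\P\big(d(\bu)>\tau\text{ for some }\bu\in\F\big)\le(2T^3)^{n^2}e^{-N\tau^2/2}=\delta .
\]
Outside this event, \eqref{eq:weights} and $d(\bu^1)\le2$ give
$d(\h^{j-1})\le\tau+2/w_{j-1}\le\tau+4/j$ for $j\ge2$. For $j=1$, use $d(\h^0)\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:count}, and fix $\C\in\CC_D$. Put
\[
\C_j=\conf(\h^j,D),\quad \U_j=\conf(\bu^j,D),\quad
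r_j=\psi(\C)-\psi(\C_j),\quad \epsilon=2L\err(\heta)+2\beta\tau .
\]
The gradient $\G^j=\nabla\psi(\C_{j-1})$ satisfies
$\|\G^j-\widehat\G^j\|_\infty\le\beta(\tau+4/j)$. By \eqref{eq:plugin},
\[
\langle\G^j,\C-\U_j\rangle
\le\langle\widehat\G^j,\C-\U_j\rangle+2\beta(\tau+4/j)\le\epsilon+8\beta/j .
\]
Concavity gives $\langle\G^j,\C-\C_{j-1}\rangle\ge r_{j-1}$. Subtracting, we get
$\langle\G^j,\U_j-\C_{j-1}\rangle\ge r_{j-1}-\epsilon-8\beta/j$. Since
$\C_j-\C_{j-1}=\gamma_j(\U_j-\C_{j-1})$, inequality \eqref{eq:smooth} now gives
\[
r_j\le(1-\gamma_j)r_{j-1}+\gamma_j(\epsilon+8\beta/j)+2\beta\gamma_j^2 .
\]
Multiply by $w_j$ and use $w_j\gamma_j^2\le2$ to obtain
\[
w_jr_j\le w_{j-1}r_{j-1}+j\epsilon+12\beta .
\]
As $w_0=0$, summing over $j$ yields $r_T\le\epsilon+12\beta T/w_T=\epsilon+24\beta/(T+1)$.
Taking the supremum over $\C$ proves \eqref{eq:main}. Consistency follows because
$\tau\to0$ as $m\to\infty$ for each fixed $\delta$.
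\end{proof}

\begin{rem}[\textbf{Other cost-sensitive learners}]
Lemma~\ref{lem:count} uses only that $\bu^j$ is a deterministic classifier determined by
$\widehat\G^j$ and $S'$. The plug-in rule may thus be replaced by any such map
$\G\mapsto\bu_\G$, even one whose range has infinite VC dimension. If
$\langle\G,\C-\conf(\bu_\G,D)\rangle\le\rho\|\G\|_\infty$ for all $\G$ and all
$\C\in\CC_D$, the same proof gives \eqref{eq:main} with $L\rho$ as its first term.
\end{rem}

\begin{rem}[\textbf{Non-smooth metrics}]
Suppose BayesCG is run on a metric that satisfies the hypotheses of
Theorem~\ref{thm:main} and is within $\theta$ of $\psi$ on $\CC_D$. The two regrets
differ by at most $2\theta$, which gives \cite[Theorem~12]{RNA}.
\end{rem}

\begin{rem}[\textbf{Very long runs on small samples}]
For $m<\kappa/\alpha^2$, our constant in \eqref{eq:source} is independent of the
distribution, as the theorem requires, but it involves $\log(\kappa/\alpha)$. The
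argument in \cite{RNA} has no such dependence. For completeness,
Proposition~\ref{prop:long} removes it. That supplement uses classical symmetrization,
and we claim no simplification for it.
\end{rem}

\section{Conclusion}
The consistency of BayesCG can be proved without studying the class of plug-in
classifiers. The algorithm remembers its held-out sample only through $n^2$ integers of
polynomial size, and a union bound over these integers suffices. This also sharpens the
regret bound and allows any deterministic cost-sensitive learner in the linear step.
The form of the optimal classifier follows separately from one perturbation of the gain
matrix.

\begin{small}
\begin{thebibliography}{99}
\bibitem{RNA} H.~G. Ramaswamy, H. Narasimhan and S. Agarwal. Consistent classification
algorithms for multi-class non-decomposable performance metrics. arXiv:1501.00287, 2015.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M.~K. Warmuth. Learnability
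and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36:929--965, 1989.
\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of
relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.},
16:264--280, 1971.
\bibitem{Jaggi} M. Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex
optimization. In \emph{ICML}, 2013.
\bibitem{NRSA} H. Narasimhan, H.~G. Ramaswamy, A. Saha and S. Agarwal. Consistent
multiclass algorithms for complex performance measures. In \emph{ICML}, 2015.
\bibitem{NRTKNA} H. Narasimhan, H.~G. Ramaswamy, S.~K. Tavker, D. Khurana,
P. Netrapalli and S. Agarwal. Consistent multiclass algorithms for complex metrics and
constraints. \emph{JMLR}, 25, 2024. arXiv:2210.09695.
\bibitem{SKWBBD} E. Schultheis, W. Kot{\l}owski, M. Wydmuch, R. Babbar, S. Borman and
K. Dembczy\'nski. Consistent algorithms for multi-label classification with
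macro-at-$k$ metrics. In \emph{ICLR}, 2024. arXiv:2401.16594.
\bibitem{KWD} W. Kot{\l}owski, M. Wydmuch and K. Dembczy\'nski. Online maximization of
non-decomposable test and population utilities. arXiv:2612.26310, 2026.
\bibitem{KWSBD} W. Kot{\l}owski, M. Wydmuch, E. Schultheis, R. Babbar and
K. Dembczy\'nski. A general online algorithm for optimizing complex performance
metrics. In \emph{ICML}, 2024. arXiv:2406.14743.
\bibitem{WLYK} X. Wang, R. Li, B. Yan and O. Koyejo. Consistent classification with
generalized metrics. arXiv:1908.09057, 2019.
\bibitem{DWW} A. Dvoretzky, A. Wald and J. Wolfowitz. Relations among certain ranges of
vector measures. \emph{Pacific J. Math.}, 1:59--74, 1951.
\bibitem{DFHPRR} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth.
Generalization in adaptive data analysis and holdout reuse. In \emph{NIPS}, 2015.
arXiv:1506.02629.
\bibitem{BH} A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine
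learning competitions. In \emph{ICML}, 2015.
\bibitem{ZH} T. Zrnic and M. Hardt. Natural analysts in adaptive data analysis. In
\emph{ICML}, 2019. arXiv:1901.11143.
\bibitem{WOSVW} T. Weissman, E. Ordentlich, G. Seroussi, S. Verd\'u and M.~J.
Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution.
Technical report, HP Laboratories, 2003.
\bibitem{FW} M. Frank and P. Wolfe. An algorithm for quadratic programming.
\emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.
\bibitem{Minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Math. J.}, 29:341--346, 1962.
\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press,
1970.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\end{thebibliography}
\end{small}

\appendix
\section{Supplementary Proofs}
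Neither proposition below is used in the proofs of Theorems~\ref{thm:opt}
and~\ref{thm:main}.

\subsection{Closedness of the Feasible Set}
The following fact is known (see Section~\ref{subsec:related}). We give a
finite-dimensional proof.

\begin{prop}[\textbf{Compactness of $\CC_D$}]
\label{prop:closed}
Under Assumption A, $\CC_D$ is compact.
\end{prop}

\begin{proof}
A tuple $V=(\bv_{yz})_{y<z}$ of unit vectors in $\R^n$ defines a classifier $\h_V$ by a
knockout contest. Start with $y=1$; for $z=2,\dots,n$, replace $y$ by $z$ if
$\bv_{yz}^\top\boldeta(x)\ge0$; predict the final $y$. By Assumption~A each
$\bv_{yz}^\top\boldeta(X)$ is almost surely nonzero, so $V\mapsto\conf(\h_V,D)$ is
continuous by bounded convergence. Its range is compact, and hence so is the convex
hull $\mathcal K\subseteq\CC_D$ of that range.

Given $\G$, choose $V$ so that each $\g_z-\g_y$ is a nonnegative multiple of
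$\bv_{yz}$. The winner of the contest then maximizes $\g_y^\top\boldeta(x)$, so
$\mathcal K$ contains a maximizer of $\langle\G,\cdot\rangle$ over $\CC_D$. Thus no
point of $\CC_D$ can be strictly separated from $\mathcal K$, and $\CC_D=\mathcal K$.
\end{proof}

\subsection{A Constant Free of $\kappa$ and $\alpha$}

\begin{prop}[\textbf{Bound for Arbitrarily Long Runs}]
\label{prop:long}
Lemma~\ref{lem:count} and Theorem~\ref{thm:main} also hold with $\tau$ replaced by
$\tau'=\sqrt{8\big(n^2\log(4Nn^2)+\log(1/\delta)\big)/N}$. Consequently
\eqref{eq:source} holds with $c=3$ whenever $\alpha m\ge1$.
\end{prop}

\begin{proof}
We follow \cite{VC}. Let $s(k,\ell)$ be the largest number of sign patterns in
$\{-,0,+\}^k$ realized by $k$ linear forms on $\R^\ell$. A new nonzero form splits a
cell, which is convex, only if the cell meets its kernel. So
$s(k,\ell)\le s(k-1,\ell)+2s(k-1,\ell-1)$, and by induction
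$s(k,\ell)\le(2k+1)^\ell$. The labels that $\h^{\heta}_\G$ gives to $2N$ points are
determined by the signs of $Nn(n-1)$ linear forms in $\G$. Hence the functions
$f(x,y)=A_{y,\h^{\heta}_\G(x)}$, with $\G\in\R^{n\times n}$ and
$\A\in\{-1,1\}^{n\times n}$, have at most $\Pi=(4Nn^2)^{n^2}$ restrictions to any $2N$
examples.

Condition on $S'$ and let $Z=\sup_\G d(\h^{\heta}_\G)$. This is universally measurable,
since $d(\h^{\heta}_\G)$ is jointly Borel in $\G$ and the held-out pairs
$(\heta(x_i),y_i)$. Write $\xi_i$ for the held-out examples, $\xi_i'$ for independent
copies, and $\sigma_i$ for independent uniform signs. For $\lambda>0$, Jensen's
inequality and symmetry give
\[
\E e^{\lambda Z}
\le\E\sup_f\exp\Big(\frac\lambda N\sum_{i=1}^N\sigma_i\big(f(\xi_i)-f(\xi_i')\big)\Big)
\le\Pi\cosh^N(2\lambda/N)\le\Pi e^{2\lambda^2/N}.
\]
Markov's inequality with $\lambda=N\tau'/4$ gives $\P(Z>\tau')\le\delta$. The rest of
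the two proofs is unchanged. The value $c=3$ is checked in
Appendix~\ref{app:constants}.
\end{proof}

\section{Details on Constants and Hypotheses}

\subsection{Comparison of the Two Regret Bounds}
\label{app:constants}
Put $a=\log(\alpha m)\ge0$ and $b=\log(\kappa/\alpha)>0$, so that $\log T=a+b$. Let $R$
be $n^2$ times the square root in \eqref{eq:source}. It suffices to show
$2\tau+24/(T+1)\le4cR$. Since $n\ge2$ and $N\ge\alpha m$,
\begin{align*}
\alpha m\,R^2&\ge n^2(6a+8\log n)+\log(1/\delta),\\
\alpha m\,\tau^2/2&\le n^2(3a+3b+1)+\log(1/\delta).
\end{align*}
As $8\log n\ge5$, we get $\tau\le\sqrt{2(1+b)}\,R$ always, and $\tau\le\sqrt2\,R$ when
$b\le a$, that is, when $m\ge\kappa/\alpha^2$. Also $R\ge4/\sqrt T$, so
$24/(T+1)\le12/\sqrt T\le3R$. Since $2\sqrt2+3<8$, the values $c=2\sqrt{1+b}$ and $c=2$
follow.

For Proposition~\ref{prop:long}, the bound $N\le2\alpha m$ gives
$\log(4Nn^2)\le a+5\log n$. Hence $\tau'\le\sqrt8\,R$, and $2\sqrt8+3<12$ gives $c=3$.

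\subsection{Why the Hypotheses Must Concern the Gradient}
\label{app:readings}
\textbf{Monotonicity.} Let $D$ satisfy Assumption~A, let $t^*$ be the best accuracy
under $D$, and take $\psi(\C)=1+(\operatorname{tr}\C-t^*)^3$. This function is strictly
increasing in the diagonal entries and constant in the others, but its gradient
vanishes at the optimum. Every classifier then maximizes the linearized metric, and the
inclusion in Theorem~\ref{thm:opt} fails.

\medskip
\noindent\textbf{The Lipschitz constant.} The set $\CC_{D_{S''}}$ has empty interior, so
a bound on the increments of $\psi$ within it does not bound $\nabla\psi$. Such a bound
is not enough for \eqref{eq:source}. Let $\X$ be a single point, with
$\boldeta=(0.5,0.5)$ and $\heta=(0.6,0.4)$, and take the $1$-smooth metric
\[
\psi(\C)=1+L(C_{11}+C_{21})-\det\C,\qquad L=0.05 .
\]
Every population or empirical confusion matrix has the form $\p\q^\top$, where $\p$
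holds the class proportions and $\q$ is the prediction. On these matrices
$\psi=1+Lq_1$, which is affine and has $L$-Lipschitz increments. The gradient at
$\p\q^\top$, however, satisfies $(\g_1-\g_2)^\top\heta=p_1-0.55$. With probability
tending to one, BayesCG therefore always predicts class~$2$ and has regret $L$, while
the right side of \eqref{eq:source} tends to $0.8L$.

\end{document}
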